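\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Freezing in Robust Contrastive Learning:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Contrastive Learning (ACL) trains one feature extractor, freezes it, and fits a linear probe for each downstream task. Existing theory bounds the robust loss of the probe by first-phase losses. It does not say how close the probe can come to a classifier built for the task. We settle this question in the latent class model, averaging over all tasks that assign $k$ labels to $M$ classes. For every distribution and every norm-bounded attack, some extractor of width polynomial in $M$ attains $2-2/k$ times the optimal robust error, up to any fixed additive error. For $k\ge3$, a smaller factor requires width exponential in $M$. Thus freezing is essentially free for binary tasks. With three or more labels, it can reduce robust accuracy from almost $50\%$ to chance, whatever the pretraining objective. A constant gap persists even at widths exponential in the input dimension. The upper bound rests on a new lemma that replaces arbitrarily many sets by juntas while preserving disjointness exactly.
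\end{abstract}

\section{Introduction}

Contrastive learning (CL) is attractive because one representation serves many tasks. In the latent class model \cite{saunshi}, there is a simple reason to expect this. The vector of posterior probabilities of the $M$ classes has width $M$, and a linear probe on it is Bayes optimal for every way of labeling the classes. The first phase therefore has a small target that is right for all tasks at once.

ACL carries the same two-phase design into adversarial robustness \cite{kim,jiang}. Zou and Liu \cite{zou} bound the downstream adversarial risk by an adversarial contrastive risk. Tran et al.\ \cite{tran}, whose work is our starting point, ask which first-phase quantities control the robust loss of the best linear probe. They propose a benign contrastive loss, its sharpness, and a global divergence between benign and adversarial features. Such bounds suggest what to minimize, but they leave a more basic question open. \emph{Is there a compact representation that is right for all robust tasks, and if not, how much must be lost?}

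We answer this question for robust classification error. Our contributions are as follows.
\begin{itemize}
\item \textbf{A sharp threshold.} Polynomial width always attains $2-2/k$ times the optimal robust error on average over $k$-way tasks, up to an arbitrarily small additive error. The width does not depend on the input dimension. For $k\ge 3$, width $2^{\Omega(M)}$ is necessary to improve the factor. The lower bound is unconditional and covers every way of training the extractor.
\item \textbf{A barrier in low dimension.} For $k\ge3$ there are distributions in dimension $D=O(M)$ on which every extractor of width up to $2^{\gamma M}$ has constant excess robust error, where $\gamma>0$ is a constant. The loss is therefore not caused by compressing the input.
\item \textbf{A nearly optimal label-free objective.} For mutually singular classes, a benign contrastive loss followed by an adversarial total variation loss attains the factor $2$ at width $M$.
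\end{itemize}

\section{Related work}

\subsection{Self-Supervised Learning}

\textbf{Theory of CL.} Saunshi et al.\ \cite{saunshi} introduced the latent class analysis and the practice of averaging over downstream tasks. HaoChen et al.\ \cite{haochen} analyzed the spectral contrastive loss, which we use in Section~\ref{sec:practical}. Li et al.\ \cite{li} recently proved consistency and calibration results. These works concern clean performance.

\textbf{Robust CL.} The closest works are \cite{zou,tran}, together with Nern et al.\ \cite{nern}, who bound the robustness of a linear predictor by that of its representation. Our benchmark is different: it is the best measurable classifier, chosen separately for each task. We use the data model of \cite{tran}. Our tasks group its classes under $k$ labels, whereas those of \cite{saunshi,zou} select a few classes.

\subsection{Optimal Robustness and Boolean Analysis}

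\textbf{Conflict graphs.} Optimal robust classification is a packing problem on examples whose attack sets meet \cite{bhagoji,dai,countable}. The constant $2-2/k$ and the rounding that produces it go back to Hochbaum's vertex cover algorithm for $k$-colored graphs \cite{hochbaum}. That algorithm treats one graph. Our difficulty is to express covers for $k^M$ graphs through a few shared features.

\textbf{Juntas and lower bounds.} Independent sets in graph products can be approximated by juntas, that is, by sets depending on few coordinates \cite{dfr,fr}. Joint regularity lemmas handle a bounded number of functions \cite{af}. We need an unbounded number of sets, each with its own coordinates, and we cannot tolerate any new intersection. Our first lower bound uses long codes, as in hardness proofs for vertex cover and coloring \cite{ds,kr,dmr}. Its entropy step is related to lower bounds for linear programs \cite{clrs,bfps}. Our second combines probabilistically checkable proofs (PCPs) with the sign-pattern counting used in \cite{bes}.

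\section{Problem Formulation and Notions}

A \emph{model} consists of class probabilities $\pi_1,\dots,\pi_M>0$, Borel distributions $p_1,\dots,p_M$ on $\R^D$, a norm, and a radius $\epsilon$. An example $u=(x,c)$ is drawn by sampling $c\sim\pi$ and $x\sim p_c$. The attacker may replace $x$ by any point of $B(x)=\{z:\|z-x\|\le\epsilon\}$. Positive pairs and negatives have laws
\[
p_{\rm pos}=\sum_c\pi_c\,p_c\otimes p_c,\qquad p_{\rm data}=\sum_c\pi_c\,p_c .
\]

A \emph{task} is a vector $y\in Y=[k]^M$, which gives class $c$ the label $y_c$. We write $\nu$ for the uniform measure on $Y$. The robust error of a Borel classifier $h:\R^D\to[k]$ is
\[
\operatorname{err}(h,y)=\Pr_{(x,c)}\big[\exists z\in B(x):\ h(z)\ne y_c\big].
\]
The event is analytic, hence universally measurable.

An \emph{extractor of width $d$} is any Borel map $f:\R^D\to\R^d$. A \emph{linear probe} on $f$ is a classifier $z\mapsto\arg\max_a(Wf(z)+w_0)_a$, with ties going to the smallest label. There is no restriction on norms or precision. We compare
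\[
R^*(y)=\inf_{h}\operatorname{err}(h,y)
\qquad\text{and}\qquad
R_f(y)=\inf_{h\text{ a linear probe on }f}\operatorname{err}(h,y),
\]
and their averages $R^*=\E_{y\sim\nu}R^*(y)$ and $R_f=\E_{y\sim\nu}R_f(y)$. The extractor may depend on the whole model but not on the task. The probe is optimized for the robust error of its own task.

If $\epsilon=0$, the posterior map gives $R_f=R^*$ at width $M$. For any $\epsilon$, width $k^{M+1}$ comes arbitrarily close to $R^*$, since it can store one classifier per task.

\section{Proposed Framework}

\subsection{Theory Development}

All proofs are in the Appendix. We begin with what a frozen extractor can always achieve.

\begin{theorem}\label{thm:upper}
For every $k\ge2$ and $\eta>0$ there is $K=K(k,\eta)$ such that every model with $M$ classes has an extractor $f$ of width at most $k(kM+1)^K$ with
\[
R_f\le\Big(2-\frac2k\Big)R^*+\eta .
\]
In particular, $R_f\le R^*+\eta$ for binary tasks.
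\end{theorem}

\begin{remark}
The proof arranges that the decision to defend an example depends on only $K$ of the labels $y_1,\dots,y_M$. An approximation on average would not suffice. One ball can meet arbitrarily many others, and a single inconsistent decision gives the attacker a successful perturbation. Lemma~\ref{lem:junta} removes all such inconsistencies at once.

If $\pi$ is uniform, changing one label changes $R_f(y)$ and $R^*(y)$ by at most $1/M$. By McDiarmid's inequality, the bound then holds task by task, with $2\eta$ in place of $\eta$, outside a fraction $2e^{-\Omega(\eta^2M)}$ of the tasks.
\end{remark}

The next theorem shows that the factor cannot be improved.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and $\eta\in(0,1)$ there is $\gamma>0$ such that, for all large $M$, some model with uniform $\pi$, disjoint finite class supports and an $\ell_\infty$ attack has the following properties.

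i) For every task, a linear classifier on the raw input has clean error $0$ and robust error at most $\frac12+\eta$.

ii) Every extractor $f$ of width at most $2^{\gamma M}$ satisfies $R_f(y)\ge1-\frac1k-\eta$ for all but a fraction $2^{-\gamma M}$ of the tasks.
\end{theorem}

\begin{remark}
A constant prediction has average error $1-1/k$. In this model, therefore, no first-phase objective yields robust accuracy appreciably above chance. This includes adversarial InfoNCE, the additional terms of \cite{tran}, and supervised pretraining. The proof also applies to arbitrary nonlinear heads if the output of $f$ can be stored in $2^{\gamma M}$ bits.
\end{remark}

The inputs in Theorem~\ref{thm:lower} have exponentially many coordinates. A constant gap survives when the extractor is exponentially wider than its input.

\begin{theorem}\label{thm:lowdim}
For every $k\ge3$ there are $\gamma,C>0$ such that the following holds for all large $M$. Some model with disjoint finite class supports in $[-1,1]^D$, where $D\le CM$, and with an $\ell_\infty$ attack satisfies
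\[
R_f\ge R^*+\gamma\qquad\text{for every extractor $f$ of width at most }2^{\gamma M}.
\]
\end{theorem}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the worst-case price of freezing at every level of optimal error.

\begin{theorem}\label{thm:final}
Fix $k\ge2$, $\alpha\in(0,1]$ and $\eta>0$, and put
\[
\Phi_k(\alpha)=\Big(1-\frac1k\Big)\min\{2\alpha,1\}.
\]
Every model with $R^*\le\alpha$ has an extractor of width polynomial in $M$ with $R_f\le\Phi_k(\alpha)+\eta$. Conversely, there is $\gamma>0$ such that, for all large $M$, some model with $R^*\le\alpha$ has $R_f\ge\Phi_k(\alpha)-\eta$ for every extractor of width at most $2^{\gamma M}$.
\end{theorem}

\subsection{Practical Method}\label{sec:practical}

Our bound on $K$ is of tower type in $1/\eta$, so Theorem~\ref{thm:upper} is not a training procedure. If we give up $2/k$ in the factor, a simple population objective suffices. First, choose a square-integrable $g:\R^D\to\R^M$ minimizing the benign spectral loss \cite{haochen},
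\[
-2\,\E_{(x,x^+)\sim p_{\rm pos}}\big[g(x)\cdot g(x^+)\big]+\E_{x,x^-\sim p_{\rm data}}\big[(g(x)\cdot g(x^-))^2\big].
\]
Then fix $g$ and train $f:\R^D\to\R^M$ with the loss
\[
\cL(f)=\frac12\,\E_{(x,x^+)\sim p_{\rm pos}}\ \sup_{z\in B(x)}\ \E_{x^-\sim p_{\rm data}}\big|(f(z)-g(x^+))\cdot g(x^-)\big| .
\]
This is a total variation distance between the similarity profiles of an attacked anchor and its benign positive. Neither step uses labels or the value of $k$.

\begin{theorem}\label{thm:practical}
Suppose that $p_1,\dots,p_M$ are mutually singular. For every extractor $f$ of width $M$, every $k\ge2$ and every task $y$,
\[
R_f(y)\le2R^*+2\big(\cL(f)-\inf\cL\big).
\]
\end{theorem}

By Theorem~\ref{thm:lower}, no objective for extractors of subexponential width can replace the coefficient of $R^*$ by a constant below $2-2/k$.

\section{Conclusion}

Without an attacker, $M$ features are optimal for every task. With an attacker, the best guarantee at polynomial width is the factor $2-2/k$, and for $k\ge3$ no subexponential width improves it. A gap between robust linear probing and task-specific training can therefore be unavoidable, even with unlimited data and computation. Our results concern population errors, and we report no experiments. It remains open whether Theorem~\ref{thm:upper} holds for every individual task, how small $K$ can be, and whether the full gap of Theorem~\ref{thm:lower} occurs in dimension polynomial in $M$.

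\begin{thebibliography}{99}\small
\bibitem{acm} A. Adiga, L. S. Chandran, R. Mathew. Cubicity, degeneracy, and crossing number. \emph{European J. Combin.}, 2014.
\bibitem{af} Y. Alekseev, Y. Filmus. Approximate polymorphisms of predicates. arXiv:2506.12155.
\bibitem{bfps} A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. \emph{FOCS}, 2015.
\bibitem{bes} S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 2002.
\bibitem{bghsv} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
\bibitem{bhagoji} A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{cmp} A. Chambolle, M. Morini, M. Ponsiglione. A nonlocal mean curvature flow and its semi-implicit time-discrete approximation. \emph{SIAM J. Math. Anal.}, 2012.
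\bibitem{clrs} S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{FOCS}, 2013.
\bibitem{countable} Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274.
\bibitem{dai} S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.
\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{dfr} I. Dinur, E. Friedgut, O. Regev. Independent sets in graph powers are almost contained in juntas. \emph{GAFA}, 2008.
\bibitem{dmr} I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. \emph{SIAM J. Comput.}, 2009. arXiv:cs/0504062.
\bibitem{ds} I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. \emph{Ann. of Math.}, 2005.
\bibitem{fglss} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 1996.
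\bibitem{fr} E. Friedgut, O. Regev. Kneser graphs are like Swiss cheese. \emph{Discrete Analysis}, 2018.
\bibitem{haochen} J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem{hochbaum} D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. \emph{Discrete Appl. Math.}, 1983.
\bibitem{jiang} Z. Jiang, T. Chen, T. Chen, Z. Wang. Robust pre-training by adversarial contrastive learning. \emph{NeurIPS}, 2020.
\bibitem{kr} S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{JCSS}, 2008.
\bibitem{kim} M. Kim, J. Tack, S. J. Hwang. Adversarial self-supervised contrastive learning. \emph{NeurIPS}, 2020.
\bibitem{li} Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.
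\bibitem{nern} L. F. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. arXiv:2208.03835.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pr} R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 1993.
\bibitem{saunshi} N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019.
\bibitem{tran} L. Tran, N. N. Tran, H. Phan, A. Bui, T. Pham, T. Tran, D. Phung, T. Le. Generalization bounds for robust contrastive learning: From theory to practice. arXiv:2311.09671.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 1968.
\bibitem{zou} X. Zou, W. Liu. Generalization bounds for adversarial contrastive learning. \emph{JMLR}, 2023.
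\end{thebibliography}

\appendix

\section{Results Used from the Literature}

For a function $g$ on a finite product space, expand $g=\sum_\alpha\hat g(\alpha)\chi_\alpha$ in a real orthonormal product basis whose zeroth factor is the constant $1$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$, and let $\Inf_t^{\le r}(g)=\sum_{|\alpha|\le r,\ \alpha_t\ne0}\hat g(\alpha)^2$. If $0\le g\le1$, these influences sum to at most $r$.

\medskip\noindent\textbf{(F1) Hypercontractivity} \cite[Chapter 10]{od}.
(a) Fix a finite probability space with full support and $\sigma\in(0,1)$. There is $\kappa>0$ such that, in every power of this space, every set $F$ satisfies $\Pr[\rho,\rho'\in F]\le\Pr[F]^{1+2\kappa}$. Here $\rho'$ is obtained from a random $\rho$ by resampling each coordinate with probability $\sigma$.
(b) A function $P$ of degree at most $r$ on uniform $\mathbb Z_q^n$ satisfies $\|P\|_b\le(qb)^{r/2}\|P\|_2$ for $b\ge2$.

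\medskip\noindent\textbf{(F2) Common influences} \cite[Theorem 3.1]{dmr}.
Let $T$ be a symmetric Markov operator on $\mathbb Z_q$ whose nontrivial eigenvalues have modulus below $1$, and let $\delta>0$. There are $\kappa,\tau\in(0,1)$ and an integer $r\ge1$, independent of $n$, with the following property. If $g,g':\mathbb Z_q^n\to[0,1]$ have means at least $\delta$ and $\langle g,T^{\otimes n}g'\rangle<\kappa$, then some $t$ has $\Inf_t^{\le r}(g)\ge\tau$ and $\Inf_t^{\le r}(g')\ge\tau$.

\medskip\noindent\textbf{(F3) PCPs of proximity} \cite{bghsv,dinur}.
For every $\delta>0$ there is a constant $q$ with the following property. Every Boolean circuit has a set of Boolean variables containing its inputs, and a list of tests reading at most $q$ variables each, both of size polynomial in the circuit size. Every satisfying input extends to an assignment passing all tests. If an assignment passes more than half of the tests, its input part is within relative Hamming distance $\delta$ of a satisfying input.

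\medskip\noindent\textbf{(F4) Sign patterns} \cite{warren,pr}.
Any $s$ real polynomials of degree at most $2$ in $n$ variables realize at most $(Cs)^n$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $C$.

\section{Proof of Theorem~\ref{thm:upper}}

We first smooth the set of tasks on which each example is defended. We then round the result and replace it by a junta.

A \emph{restriction} $\rho\in([k]\cup\{*\})^M$ defines the subcube $[\rho]\subseteq Y$ of tasks that agree with its non-star coordinates. Under $\mu_\lambda$, the coordinates of $\rho$ are independent, equal to $*$ with probability $\lambda$, and otherwise uniform. We generate $\rho\sim\mu_\lambda$ by starring coordinates of $y\sim\nu$, so that $y\in[\rho]$.

\subsection{Smoothing}

The following operator is a discrete version of the oscillation denoising in \cite{cmp}.

\begin{lemma}\label{lem:smooth}
For $\lambda\in(0,1)$ there is a map $Q:[0,1]^Y\to[0,1]^Y$ such that $s+s'\le1$ implies $Qs+Qs'\le1$, and, for all $s$, $c$ and $a$,
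\[
\E\Big[\one[y_c=a]\min_{[\rho]}Qs\Big]\ge\E\big[\one[y_c=a]\,s(y)\big]-2\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
Let $V(g)=\E_{\rho\sim\mu_\lambda}(\max_{[\rho]}g-\min_{[\rho]}g)$. This is a seminorm. Comparing maxima and minima on each subcube gives $V(g\wedge g')+V(g\vee g')\le V(g)+V(g')$. Let $Qs$ be the unique minimizer over $\R^Y$ of
\[
H_s(g)=\tfrac12\E(g-s)^2+\lambda^{-1/2}V(g).
\]
Suppose $s\le s'$, and put $g=Qs$, $g'=Qs'$. Then
\[
H_s(g\wedge g')+H_{s'}(g\vee g')-H_s(g)-H_{s'}(g')\le\E\big[(g-g')_+(s-s')\big]\le0 .
\]
Uniqueness gives $g\wedge g'=g$, so $Q$ preserves order. It also fixes constants and satisfies $Q(1-s)=1-Qs$. This proves the claims about its range and about $s+s'\le1$.

Perturbing the minimizer in a direction $\phi$ gives $|\E[(Qs-s)\phi]|\le\lambda^{-1/2}V(\phi)$. For $\phi=\one[y_c=a]$ the right side is $\sqrt\lambda$. Finally, $H_s(Qs)\le H_s(0)\le\frac12$ gives $V(Qs)\le\sqrt\lambda$. Replacing $Qs(y)$ by $\min_{[\rho]}Qs$ costs at most $V(Qs)$.
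\end{proof}

\subsection{Juntas that preserve disjointness}

Call a family $\cE$ of restrictions \emph{increasing} if it is closed under starring coordinates. Let $N_{J,K}\cE$ consist of the restrictions that can be moved into $\cE$ by starring a set of at most $K$ coordinates disjoint from $J$. We call such a set a \emph{witness}. If $\cE$ is increasing, then $N_{J,K}\cE$ is increasing and contains $\cE$. It shrinks as $J$ grows.

\begin{lemma}\label{lem:witness}
Given $k$, $K$, $\delta>0$ and $0<\lambda<\lambda'<1$, there is $K'$ such that, for every $M$ and every increasing $\cE$, some $J\subseteq[M]$ with $|J|\le K'$ satisfies
\[
\mu_\lambda(N_{J,K}\cE)\le\mu_{\lambda'}(\cE)+\delta .
\]
\end{lemma}

\begin{proof}
Define $\sigma$ by $(1-\lambda)(1-\sigma)^2=1-\lambda'$, and take $\kappa$ from (F1a). Choose in turn integers $m,n$ and a number $\zeta>0$ so that each of $(1-\sigma^K)^m$, $m/n$ and $n^2K\zeta^\kappa$ is at most $\delta/3$.

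Start with $J_1=\emptyset$. Given $J_j$, fix a witness $T_j(\rho)$ for every $\rho\in N_{J_j,K}\cE$, and set $T_j(\rho)=\emptyset$ for the other $\rho$. Put
\[
F_{j,i}=\{\rho:i\in T_j(\rho)\},\qquad J_{j+1}=J_j\cup\{i:\mu_\lambda(F_{j,i})>\zeta\}.
\]
Since $\sum_i\mu_\lambda(F_{j,i})\le K$, the set $J=J_n$ has size at most $nK/\zeta$.

Draw $\rho\sim\mu_\lambda$ and independent sets $U,U'$, each containing every coordinate independently with probability $\sigma$. Obtain $\rho^1,\dots,\rho^n$ by resampling $\rho$ on $U$ independently $n$ times. These restrictions are i.i.d.\ given $(\rho,U)$. For $j<l$, the set $T_l(\rho^l)$ avoids $J_{j+1}$. Cauchy--Schwarz and (F1a) therefore give
\[
\Pr\big[T_j(\rho^j)\cap T_l(\rho^l)\ne\emptyset\big]
\le\sum_{i\notin J_{j+1}}\mu_\lambda(F_{j,i})^{1/2+\kappa}\mu_\lambda(F_{l,i})^{1/2}\le K\zeta^\kappa .
\]
So the sets $T_j(\rho^j)$ are pairwise disjoint except with probability $\delta/3$.

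Let $Z$ count the indices $j$ with $\rho^j\in N_{J,K}\cE$. For each such index, $T_j(\rho^j)$ is a witness, because $J_j\subseteq J$. From $n\mu_\lambda(N_{J,K}\cE)=\E Z\le m+n\Pr[Z\ge m]$ we get $\Pr[Z\ge m]\ge\mu_\lambda(N_{J,K}\cE)-\delta/3$.

Given $m$ disjoint witnesses, $U'$ contains one of them except with probability $(1-\sigma^K)^m\le\delta/3$. In that case, starring $\rho$ on $U\cup U'$ gives a member of $\cE$. This starred restriction has law $\mu_{\lambda'}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:junta}
Given $k$, $\lambda\in(0,1)$ and $\delta>0$, there is $K$ with the following property for every $M$. There is a random map sending each pair $(A,c)$, with $A\subseteq Y$ and $c\in[M]$, to a set $\widehat A\subseteq Y$ that depends on at most $K$ coordinates, such that:

i) for every outcome and all pairs $(A,c),(A',c')$, if $A\cap A'=\emptyset$ then $\widehat A\cap\widehat{A'}=\emptyset$;

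ii) for every outcome, if $A\subseteq\{y:y_c=a\}$ then $\widehat A\subseteq\{y:y_c=a\}$;

iii) $\E\,\nu(\widehat A)\ge\Pr_{\rho\sim\mu_\lambda}\big[[\rho]\subseteq A\big]-\delta$.
\end{lemma}

\begin{proof}
Let $L=\lceil2/\lambda\rceil$, and fix $\lambda=\lambda_0>\lambda_1>\dots>\lambda_L=1/L$. For a pair $(A,c)$, start from
\[
\cE_0=\{\rho:[\rho]\not\subseteq A\},\qquad J_1=\{c\},\qquad K_1=1 .
\]
For $j=1,\dots,L$, apply Lemma~\ref{lem:witness} to $\cE_{j-1}$ with parameters $K_j$, $\delta/L$ and $\lambda_j<\lambda_{j-1}$. Add $J_j$ to the resulting set to obtain $J_{j+1}$, and put $\cE_j=N_{J_{j+1},K_j}\cE_{j-1}$. Then $|J_{j+1}|\le K_{j+1}$ for a constant $K_{j+1}$ that does not depend on $M$, $A$ or $c$. Moreover,
\begin{equation}\label{eq:chain}
\mu_{1/L}(\cE_L)\le\mu_\lambda(\cE_0)+\delta .
\end{equation}

The randomness, shared by all pairs, consists of $\xi\sim\nu$ and independent uniform $t_1,\dots,t_M\in[L]$. Define
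\[
\rho(y)_i=\begin{cases}y_i,&i\in J_{t_i},\\ *,&i\in J_{t_i+1}\setminus J_{t_i},\\ \xi_i,&i\notin J_{t_i+1},\end{cases}
\qquad\quad\widehat A=\{y:\rho(y)\notin\cE_L\}.
\]
This set depends only on the coordinates in $J_L$, so we take $K=K_L$.

If $y\in\widehat A$, then $[\rho(y)]\subseteq A$ and $\rho(y)_c=y_c$. This gives (ii).

For random $y$, $\xi$ and $t$, the coordinates of $\rho(y)$ are independent. Each is a star with probability at most $1/L$ and is otherwise uniform. Since $\cE_L$ is increasing, \eqref{eq:chain} gives (iii).

For (i), suppose $y\in\widehat A\cap\widehat{A'}$, and let $J'_j$ be the sets built for $(A',c')$. Define $y^\circ_i=y_i$ if $i\in J_{t_i}\cup J'_{t_i}$, and $y^\circ_i=\xi_i$ otherwise. A non-star coordinate of $\rho(y)$ can differ from $y^\circ$ only if it lies in one of the sets
\[
T_j=\{i:t_i=j,\ i\in J'_j\setminus J_{j+1}\}.
\]
Each $T_j$ has size at most $K_j$ and avoids $J_{j+1}$. Hence starring $T_j$ takes a restriction outside $\cE_j$ to one outside $\cE_{j-1}$. Star $T_L,\dots,T_1$ in this order, starting from $\rho(y)$. The result lies outside $\cE_0$, and its subcube contains $y^\circ$. Thus $y^\circ\in A$. By symmetry $y^\circ\in A'$, so $A$ and $A'$ meet.
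\end{proof}

\subsection{Construction of the extractor}\label{app:construct}

\textbf{Success sets.} Fix $\delta>0$. For each task choose $h_y$ with $\operatorname{err}(h_y,y)\le R^*(y)+\delta$. For $u=(x,c)$, let $S_u$ be the set of tasks $y$ for which $h_y$ equals $y_c$ throughout $B(x)$. Then
\begin{equation}\label{eq:success}
\E_u[1-\nu(S_u)]\le R^*+\delta .
\end{equation}
There are finitely many \emph{types} $(S_u,c)$. By inner regularity, we can retain a compact set of examples of each type and discard total probability at most $\delta$. Two examples \emph{conflict} if their balls meet.

\textbf{Rounding.} Draw $\theta$ uniformly from $[0,\frac12]$ and $a_0$ uniformly from $[k]$. Put $\theta_{a_0}=\theta$, and $\theta_a=1-\theta$ for $a\ne a_0$. Then $\theta_a+\theta_{a'}\ge1$ for $a\ne a'$, and
\begin{equation}\label{eq:round}
\Pr[\theta_a\ge v]\le(2-2/k)(1-v)\qquad\text{for all }v\le1 .
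\end{equation}
For $v\ge\frac12$ this is an equality. For $0\le v<\frac12$, the left side is $1-2v/k$, and the right side exceeds it by $(1-2/k)(1-2v)$. The case $v<0$ is trivial.

Let $s_{u,a}=\one[y\in S_u,\ y_c=a]$ and
\[
A_{u,a}=\{y:\ y_c=a,\ Qs_{u,a}(y)>\theta_a\}.
\]
If $u,u'$ conflict and $a\ne a'$, then $s_{u,a}+s_{u',a'}\le1$, because $h_y$ gives a common point only one label. By Lemma~\ref{lem:smooth}, $A_{u,a}$ and $A_{u',a'}$ are disjoint.

Let $v_u=\min_{[\rho]}Qs_{u,y_c}$. Summing Lemma~\ref{lem:smooth} over $a$ gives $\E v_u\ge\nu(S_u)-2k\sqrt\lambda$. If $\rho_c\ne*$ and $v_u>\theta_{y_c}$, then $[\rho]\subseteq A_{u,y_c}$. Apply Lemma~\ref{lem:junta} to the pairs $(A_{u,a},c)$. Together with \eqref{eq:round}, it gives
\[
1-\E\sum_a\nu(\widehat A_{u,a})\le(2-2/k)(1-\nu(S_u))+4k\sqrt\lambda+\lambda+k\delta .
\]
Average over $u$ and use \eqref{eq:success}. We can then fix the thresholds and the shared randomness so that
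\begin{equation}\label{eq:fixed}
1-\E_u\sum_a\nu(\widehat A_{u,a})\le(2-2/k)R^*+4k\sqrt\lambda+\lambda+(k+2)\delta .
\end{equation}

\textbf{Features and probes.} For every label $a$ and every restriction $\rho$ with at most $K$ non-star coordinates, let
\[
f_{\rho,a}(z)=\one\big[\text{some retained }u=(x,c)\text{ has }z\in B(x)\text{ and }[\rho]\subseteq\widehat A_{u,a}\big].
\]
The sets $\widehat A_{u,a}$ depend only on the type of $u$, so each feature is the indicator of a compact set. There are at most $k(kM+1)^K$ features. For task $y$, give label $a$ the score $\sum_{\rho:\,y\in[\rho]}f_{\rho,a}(z)$.

Let $u$ be retained, let $y\in\widehat A_{u,a}$, and let $z\in B(x)$. Then $a=y_c$ by Lemma~\ref{lem:junta}(ii). The score of $a$ is at least $1$, since $\widehat A_{u,a}$ depends on at most $K$ coordinates. A positive score for $a'\ne a$ would give a conflicting $u'$ with $y\in\widehat A_{u',a'}$, contrary to Lemma~\ref{lem:junta}(i). So the probe is correct throughout $B(x)$.

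The sets $\widehat A_{u,a}$ for different $a$ are disjoint. Hence $R_f$ is at most the right side of \eqref{eq:fixed} plus $\delta$. Choosing $\lambda$ and $\delta$ small in terms of $k$ and $\eta$ completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:final}}

In this appendix and the next, examples lie in $\{-1,0,1\}^D$ and the attack has $\ell_\infty$ radius $\frac12$. Two balls meet exactly when their centers have no coordinate with opposite nonzero signs. In that case both contain the midpoint.

\subsection{The model and part (i)}

Fix an odd $q\ge\max\{3,1/\eta\}$, and let $I=\{1,3,\dots,q-2\}\subset\mathbb Z_q$. No two elements of $I$ are adjacent on the cycle $\mathbb Z_q$. For $c\in[M]$ and $\omega\in\mathbb Z_q^Y$, define a point $x(c,\omega)$ with coordinates indexed by $(Y\times[k])\sqcup[M]$. Its last $M$ coordinates form the unit vector $e_c$, and
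\[
x(c,\omega)_{t,a}=\begin{cases}0,&\omega_t\notin I,\\ 1,&\omega_t\in I,\ t_c=a,\\ -1,&\omega_t\in I,\ t_c\ne a.\end{cases}
\]
Let $p_c$ be the law of $x(c,\omega)$ for uniform $\omega$, and let $\pi$ be uniform.

For task $y$, use the scores $z_{y,a}+\frac1{2M}\sum_{c':\,y_{c'}=a}z_{c'}$. If $\omega_y\in I$, the first term favors the correct label by at least $1$ throughout the ball, and the second changes any difference of scores by at most $(1+M/2)/(2M)<1$. This case has probability $\frac12-\frac1{2q}$. If $\omega_y\notin I$, the second term classifies the clean point correctly. This proves (i).

\subsection{Part (ii)}

Put $\delta=\eta/4$. Take $\kappa,\tau,r$ from (F2) for the simple random walk on the odd cycle $\mathbb Z_q$. Put $\ell=r/\tau$, and fix an integer $\Delta>2/\kappa$. Let $f$ have width $d\le2^{\gamma M}$, with $\gamma$ to be chosen. Fix an optimal probe $h_y$ for every task; one exists because the support is finite.

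\textbf{Step 1: successful classes share an influential coordinate.}
For classes $c,c'$, define a symmetric Markov kernel $T_{cc'}$ on $\mathbb Z_q^Y$ that acts independently on coordinates. It resamples $\omega_t$ uniformly if $t_c=t_{c'}$, and adds a uniform sign to it otherwise. If $\omega'\sim T_{cc'}(\omega,\cdot)$, the balls around $x(c,\omega)$ and $x(c',\omega')$ meet. Indeed, for each $t$, their blocks of coordinates $(t,\cdot)$ are equal or one block is zero.

Given $(c,\omega)$, draw $\Delta$ independent neighbors $\omega'$ for every $c'$, and form the resulting $M\Delta$ midpoints. Let $\phi_{y,c}(\omega)$ be the probability that $h_y$ labels all of them $y_c$. The robust accuracy of $h_y$ is at most $\E_{c,\omega}\phi_{y,c}(\omega)$.

Suppose $y_c\ne y_{c'}$. Draw a uniform $\omega$ and $\omega'\sim T_{cc'}(\omega,\cdot)$, with midpoint $z$. Put $v(\omega)=\Pr[h_y(z)=y_c\mid\omega]$. Since $\phi_{y,c}\le v^\Delta$,
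\[
\E\big[\phi_{y,c}(\omega)\one[h_y(z)\ne y_c]\big]\le\E\big[v^\Delta(1-v)\big]\le1/\Delta .
\]
The same holds for $c'$ by symmetry. One of the two labels is wrong at $z$, so
\begin{equation}\label{eq:sparse}
\langle\phi_{y,c},T_{cc'}\phi_{y,c'}\rangle\le2/\Delta<\kappa .
\end{equation}
Call $c$ \emph{heavy} for $y$ if $\E\phi_{y,c}\ge\delta$. Let $L_{y,c}=\{t:\Inf_t^{\le r}(\phi_{y,c})\ge\tau\}$, so that $|L_{y,c}|\le\ell$. In \eqref{eq:sparse}, the coordinates with $t_c=t_{c'}$ are averaged out of both functions. This preserves means and does not increase low-degree influences. By (F2),
\begin{equation}\label{eq:common}
c,c'\text{ heavy and }y_c\ne y_{c'}\quad\Longrightarrow\quad\exists\,t\in L_{y,c}\cap L_{y,c'}\text{ with }t_c\ne t_{c'} .
\end{equation}

\textbf{Step 2: few coordinates are ever influential.}
The vector $(h_y(z))_{y\in Y}$ is determined by the signs of at most $k^{M+2}$ affine functions of $f(z)$. By (F4), it takes $2^{O(dM)}$ values as $z$ varies. This is our only use of the width or of linearity.

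Fix $c$ and draw $\omega$ uniformly. Let $Z$ list these vectors for the $M\Delta$ sampled midpoints. It takes at most $2^b$ values, where $2\le b=O(dM^2)$. For every $y$ there is a $\{0,1\}$-valued $\psi_y$ with $\phi_{y,c}(\omega)=\E[\psi_y(Z)\mid\omega]$. Therefore
\[
\hat\phi_{y,c}(\alpha)^2\le w_\alpha:=\E\big[\E[\chi_\alpha(\omega)\mid Z]^2\big]\qquad\text{for every }y .
\]
For a value $m$ of $Z$ with probability $\mu_m>0$, let $P_m=\sum_{|\alpha|\le r}\E[\chi_\alpha\mid Z=m]\,\chi_\alpha$. H\"older's inequality and (F1b) give
\[
\|P_m\|_2^2=\E[P_m(\omega)\mid Z=m]\le\mu_m^{-1/b}\|P_m\|_b\le\mu_m^{-1/b}(qb)^{r/2}\|P_m\|_2 .
\]
Consequently
\[
\sum_{|\alpha|\le r}w_\alpha=\sum_m\mu_m\|P_m\|_2^2\le(qb)^r\sum_m\mu_m^{1-2/b}\le4(qb)^r .
\]
Each $t\in\bigcup_yL_{y,c}$ satisfies $\sum_{|\alpha|\le r,\ \alpha_t\ne0}w_\alpha\ge\tau$. So $\Lambda=\bigcup_{y,c}L_{y,c}$ has size at most $4M\ell(qb)^r$, which is at most $2^{(r+1)\gamma M}$ for large $M$.

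\textbf{Step 3: most tasks cannot be predicted from these coordinates.}
Define constants
\[
\beta_0=1,\qquad n_j=\lceil\ell/\beta_j\rceil,\qquad\beta_{j+1}=\frac{\delta^2k^{-2n_j-2}}{2\ell},\qquad J=\lceil\ell/\delta\rceil,\qquad n=n_J .
\]
The sequence $\beta_j$ is decreasing. Call $y$ \emph{generic} if, for every $P\subseteq\Lambda$ with $|P|\le n$ and every $G:[k]^P\to[k]$,
\[
\Pr_c\big[G((t_c)_{t\in P})=y_c\big]\le1/k+\delta .
\]
By Hoeffding's inequality, the fraction of nongeneric tasks is at most $(|\Lambda|+1)^nk^{k^n}e^{-2\delta^2M}$. If $\gamma$ is small in terms of $k$ and $\eta$, this is at most $2^{-\gamma M}$ for large $M$.

\textbf{Step 4: generic tasks have chance accuracy.}
Suppose a generic $y$ has robust accuracy at least $1/k+4\delta$. Then at least a fraction $1/k+3\delta$ of the classes is heavy.

Put $p(t)=\Pr_c[t\in L_{y,c}]$, so that $\sum_tp(t)\le\ell$. For some $j<J$, the window $\{t:\beta_{j+1}<p(t)\le\beta_j\}$ has total $p$-weight at most $\delta$. Call a heavy class \emph{usable} if $L_{y,c}$ avoids this window. At least a fraction $1/k+2\delta$ of the classes is usable.

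Let $P=\{t:p(t)>\beta_j\}\subseteq\Lambda$, so that $|P|\le n_j$. Partition the classes into cells according to $(t_c)_{t\in P}$. In each cell, predict the most frequent label among its usable classes. By genericity, the usable classes on which this prediction is wrong form at least a fraction $\delta$ of all classes. Hence some cell contains two groups of usable classes, with different labels, each forming at least a fraction $\delta k^{-n_j-1}$ of all classes.

Take one class from each group. The coordinate $t$ supplied by \eqref{eq:common} is not in $P$, because the two classes share a cell. It is not in the window either, so $p(t)\le\beta_{j+1}$. Counting pairs of classes gives
\[
\delta^2k^{-2n_j-2}\le\sum_{t:\,p(t)\le\beta_{j+1}}p(t)^2\le\ell\beta_{j+1}=\tfrac12\delta^2k^{-2n_j-2},
\]
a contradiction. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:final}}

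The upper bound follows from Theorem~\ref{thm:upper} and the constant probe. For the lower bound, take the model of Theorem~\ref{thm:lower} with parameter $\eta'$. Give it weight $w=\min\{1,\alpha/(\frac12+\eta')\}$. Put the remaining weight on one new point per class, with a ball that meets no other ball. Then $R^*\le\alpha$, while $R_f\ge w(1-1/k-2\eta')$ for large $M$. Take $\eta'$ small. \qed

\section{Proof of Theorem~\ref{thm:lowdim}}

We force every nearly optimal classifier to reveal an entry of a random table, at an address determined by the task. Too few predictions are realizable by narrow extractors for this to be possible.

\textbf{Parameters.} Put $m=M-3$. There are ordinary classes $1,\dots,m$ and three special classes $c_0,c_1,c_2$. A task is \emph{proper} if the special classes have distinct labels, which has probability at least $2/9$. Its \emph{address} is $b(y)=(\one[y_i\ne y_{c_0}])_{i\le m}$. For a uniform proper task, these bits are independent with mean $1-1/k$.

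Choose $\delta\in(0,\frac18)$ and $\beta>0$, depending only on $k$, so that every Hamming ball of radius $4\delta m$ has at most $2^{m/8}$ points and has probability at most $2^{-2\beta m}$ under the address law. This is possible because each address has probability at most $(1-1/k)^m$. Let $N=\lfloor2^{\beta m}\rfloor$.

\textbf{A graph for one table.} For $G:\{0,1\}^m\to\{0,1\}^m$, apply (F3) with distance $\delta/2$ to a circuit of size $2^{O(m)}$ that accepts $(b,o)$ exactly when $o=G(b)$. In the spirit of \cite{fglss}, we build a weighted graph. It has the following \emph{constraint vertices}, each carrying a partial assignment.
\begin{itemize}
\item For each test and each accepting assignment of its variables, there is a vertex of class $c_2$. Its weight is the reciprocal of the number of tests.
\item For each $i\le m$, there is a vertex of class $i$ and weight $2/m$ requiring $b_i=1$, and a vertex of class $c_2$ and weight $1/m$ requiring $b_i=0$.
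\end{itemize}
For each variable $v$, add adjacent \emph{literal vertices} $v^0$ and $v^1$, of classes $c_0$ and $c_1$. Each has weight $w_v$, the total weight of the constraint vertices that mention $v$. Join a constraint vertex requiring $v=e$ to $v^{1-e}$. The total weight of the graph is at most a constant $C_0$.

\textbf{The model.} Take the disjoint union of these graphs for independent uniform tables $G_1,\dots,G_N$, and normalize the weights to a probability distribution. The union has $2^{O(m)}$ vertices. We realize it by balls with a random construction, as in \cite{acm}.

Orient edges from constraints to literals and from $v^1$ to $v^0$. Every outdegree is at most $q$. To make one coordinate, give the vertices independent uniform values in $\{-1,0,1\}$. Then reset a vertex to $0$ if some out-neighbor initially had the opposite sign. Adjacent vertices never end with opposite nonzero signs. Two nonadjacent vertices do so with probability at least $3^{-2q-2}$: it suffices that they draw $1$ and $-1$ and that all their out-neighbors draw $0$.

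By a union bound, $O(m)$ coordinates can separate all nonadjacent pairs. Append $e_c$ to each vertex of class $c$, which makes the class supports disjoint. Now $D=O(M)$, and the balls of two distinct vertices meet exactly when the vertices are adjacent.

\textbf{Classifiers encode assignments.} Fix a proper task and one of the $N$ graphs. For an assignment $\sigma$, let $X(\sigma)$ consist of the literals $v^{\sigma(v)}$, the constraint vertices satisfied by $\sigma$, and the vertices of ordinary classes $i$ with $b(y)_i=0$. Its weight is
\[
\sum_vw_v+1+\sum_{i\le m}\frac{3-b(y)_i}{m}-\operatorname{def}(\sigma),
\qquad
\operatorname{def}(\sigma)=\Pr[\text{a random test rejects }\sigma]+\frac{\dist(\sigma_b,b(y))}{m}.
\]
Here $\sigma_b$ and $\sigma_o$ denote the two input parts of $\sigma$. Adjacent vertices of $X(\sigma)$ have equal labels, so one classifier defends all of $X(\sigma)$. By (F3), some $\sigma$ has $\operatorname{def}(\sigma)=0$.

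Conversely, given a classifier, set $\sigma(v)=1$ exactly when it predicts $y_{c_1}$ at the midpoint of $v^0$ and $v^1$. Then $v^{1-\sigma(v)}$ is not defended. A defended constraint vertex outside $X(\sigma)$ is adjacent to some $v^{\sigma(v)}$ with a different label. That literal is therefore not defended, and its weight $w_v$ pays for all constraint vertices that mention $v$. Thus the defended weight is at most the weight of $X(\sigma)$.

Fix an extractor $f$ and optimal probes, and let $\sigma^{j,y}$ be the assignment read from graph $j$ on task $y$. For proper $y$ we have shown that
\begin{equation}\label{eq:def}
R_f(y)-R^*(y)\ge\frac1{C_0N}\sum_{j=1}^N\operatorname{def}(\sigma^{j,y}).
\end{equation}

\textbf{Small excess error reveals many entries.} Suppose $f$ has width $d\le\sqrt N$ and $R_f-R^*\le\delta/(18C_0)$. Call $(j,y)$ \emph{good} if $y$ is proper and $\operatorname{def}(\sigma^{j,y})<\delta$. By (F3), every good pair satisfies
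\begin{equation}\label{eq:reveal}
\exists\,b':\quad\dist(b',b(y))\le2\delta m,\qquad\dist\big(G_j(b'),\sigma^{j,y}_o\big)\le\delta m .
\end{equation}
Every task has $R_f(y)\ge R^*(y)$. So \eqref{eq:def} bounds the mean of $\operatorname{def}(\sigma^{j,y})$ over $j$ and proper $y$ by $\delta/4$. By Markov's inequality, at least half of the proper tasks have at least $N/2$ good indices. Since $N2^{-2\beta m}<\frac12$ for large $M$, we can greedily choose $N$ such tasks whose addresses are pairwise more than $4\delta m$ apart.

\textbf{Counting.} We bound the probability, over the tables, that such a configuration exists. There are at most $2^{mN}$ choices of addresses and $2^{N^2}$ choices of good pairs.

The array $(\sigma_o^{j,y})$ is determined by the predictions of $N$ probes at $mN$ midpoints. Treat the features of these midpoints and the parameters of the probes as free real variables. The predictions are determined by the signs of at most $k^2mN^2$ quadratic polynomials in $mNd+k(d+1)N$ variables. By (F4), the array belongs to a set of size $2^{O(m^2N^{3/2})}$ that does not depend on the tables.

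Fix the addresses, the good pairs and the array. Each event \eqref{eq:reveal} has probability at most $2^{m/8}\cdot2^{m/8}\cdot2^{-m}=2^{-3m/4}$. Distinct pairs involve disjoint table entries, so these events are independent. There are at least $N^2/2$ of them. The total probability is therefore at most
\[
2^{\,mN+N^2+O(m^2N^{3/2})-3mN^2/8}<1
\]
for large $M$. For some choice of tables, then, every extractor of width at most $\sqrt N$ has $R_f-R^*>\delta/(18C_0)$. Take $\gamma=\min\{\beta/3,\ \delta/(18C_0)\}$. \qed

\section{Proof of Theorem~\ref{thm:practical}}

\textbf{The benign step.} By mutual singularity, $x$ determines $c$ almost surely. Up to an additive constant, the spectral loss is
\[
\E\big(g(x)\cdot g(x')-\one[c=c']/\pi_c\big)^2
\]
for independent examples $(x,c)$ and $(x',c')$. Its minimum is zero, attained by $e_c/\sqrt{\pi_c}$. For any minimizer, $g(x)\cdot g(x')$ is almost surely constant within each class. Centering this kernel shows that the covariance of $g$ within the class vanishes. So $g(x)=v_c/\sqrt{\pi_c}$ almost surely, for an orthonormal basis $v_1,\dots,v_M$.

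Make the invertible linear change $F_c(z)=\sqrt{\pi_c}\,f(z)\cdot v_c$. Then
\[
\cL(f)=\E_u\ell_u,\qquad\ell_u=\sup_{z\in B(x)}\tfrac12\|F(z)-e_c\|_1 .
\]

\textbf{From the loss to a probe.} Use the random thresholds of Appendix~\ref{app:construct}, and give label $a$ the score
\[
\sum_{c':\,y_{c'}=a}F_{c'}(z)+(1-2\theta)\one[a=a_0].
\]
Without the last term, the correct score minus any other score is at least $1-2\ell_u$ throughout $B(x)$. The probe therefore defends $u$ whenever $1-\ell_u>\theta_{y_c}$. By \eqref{eq:round},
\begin{equation}\label{eq:probe}
R_f(y)\le(2-2/k)\,\cL(f).
\end{equation}

\textbf{The optimal loss.} Take the success sets and retained examples of Appendix~\ref{app:construct}, and put $r_u=(1-\nu(S_u))/(1-1/k)$. If $u,u'$ conflict and have different classes, then $S_u\cap S_{u'}\subseteq\{y:y_c=y_{c'}\}$. Hence $\nu(S_u)+\nu(S_{u'})\le1+1/k$, that is, $r_u+r_{u'}\ge1$.

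Let $F_c(z)$ be the maximum of $(1-2r_u)_+$ over retained examples $u$ of class $c$ whose ball contains $z$, and let it be zero if there are none. This map is Borel, and at each point at most one of its coordinates is positive.

Let $u$ be retained and $z\in B(x)$. If $F(z)$ is a multiple of $e_c$, then $\frac12\|F(z)-e_c\|_1\le r_u$. Otherwise this distance equals $1-r_{u'}\le r_u$ for a conflicting $u'$ of another class. Discarded examples have loss at most $1$. Using \eqref{eq:success} and letting $\delta\to0$, we obtain
\[
\inf\cL\le\frac{R^*}{1-1/k}.
\]
Substituting this in \eqref{eq:probe} proves the theorem. \qed

\end{document}
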